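\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{gb4e}
\noautomath

\newcommand{\Lt}{\mathsf{L}}
\newcommand{\Rt}{\mathsf{R}}
\newcommand{\Exec}{\textsc{Execute}}
\newcommand{\Exch}{\textsc{Exchange}}

\title{A Two-Layer Mechanism for Turing-Machine Emulation\\ in Discrete-Attention Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smolensky et al.\ showed that their Production System Language, PSL, and their Discrete-Attention-only Transformer, DAT, are Turing universal. Their networks loop over five layers when the machine's table is in the prompt, and over $5m$ layers when its $m$ instructions are in the weights. We give a simpler, self-contained proof that uses two layers and $m+1$ layers respectively. Every tape cell other than the head holds an arrow pointing to the head. Once the head has written down its direction of travel, exactly two adjacent cells disagree, and a single exchange between them completes the step. Within the literal grammar of PSL, the universal program takes four productions, or two if each tape square is listed twice. As in the original construction, the network needs a cell for every square visited and a vocabulary containing the machine's states and symbols, and its width grows with both.

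\medskip\noindent\textbf{Note:} Section~\ref{sec:syn} is an overview. The proof rests on the two lemmas (\ref{ex:step}) and (\ref{ex:layer}).
\end{abstract}

\section{Paper Synopsis: How can One Attention Layer Move a Turing Machine's Head?}\label{sec:syn}

In the Transformer Production Framework of \citet{smolensky}, a program is a list of \emph{productions}. Each production lets every cell find one matching cell and copy values from it. It is implemented by one layer of a DAT, a transformer with a single hard-attention head per layer and no MLPs. The main theorem of that paper (its Sec.~8) is that this is enough to run any Turing machine. The theorem has two forms: the instruction table can be built into the weights, or it can be supplied in the prompt.

The original program has five productions, and only one of them consults the table. The other four move the head left, move it right, erase the mark it left behind, and broadcast the new state. Box~1 shows a representation in which one production replaces all four.

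\begin{tcolorbox}
\textbf{Box 1. A Machine Step as an Exchange}

\medskip
The row $s$ is the tape. The row $\sigma$ holds the state at the head, and elsewhere an arrow, $\Lt$ or $\Rt$, pointing to the head. The row $\tau$ holds the reverse arrows; its value $*$ at the head is irrelevant. Here is the instruction $q,\mathsf B\Rightarrow q',\mathsf X,\Rt$.
\[
\begin{array}{c|cccc}
s&\mathsf A&\mathsf B&\mathsf C&\mathsf D\\
\sigma&\Rt&q&\Lt&\Lt\\
\tau&\Lt&*&\Rt&\Rt
\end{array}
\ \xrightarrow{\ \text{\Exec}\ }\
\begin{array}{c|cc|c}
\mathsf A&\mathsf X&\mathsf C&\mathsf D\\
\Rt&\Rt&\Lt&\Lt\\
\Lt&q'&\Rt&\Rt
\end{array}
\ \xrightarrow{\ \text{\Exch}\ }\
\begin{array}{cccc}
\mathsf A&\mathsf X&\mathsf C&\mathsf D\\
\Rt&\Rt&q'&\Lt\\
\Lt&\Lt&\Rt&\Rt
\end{array}
\]
In the middle array, the old head and the new head are the only neighbors whose $\sigma$-arrows face each other. Each copies the other's pair $(\sigma,\tau)$, upside down. The same rule carries out a left move.
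\end{tcolorbox}

\subsection{Preview of the Results}

The results are listed in (\ref{ex:preview}). All assume that the head stays on the cells provided and that the vocabulary contains the machine's states and symbols. In every case, one pass through a repeated block performs one step of the machine.

\begin{exe}
\ex\label{ex:preview} Size of the repeated block, for a table of $m\ge1$ instructions

\smallskip
\begin{tabular}{lccl}
 & Original & Here & \\ \hline
DAT layers, table in the weights & $5m$ & $m+1$ & Theorem (\ref{ex:thmTM})\\
DAT layers, table in the prompt & $5$ & $2$ & Theorem (\ref{ex:thmUTM})\\
PSL productions, table in the prompt & $5$ & $4$ & Theorem (\ref{ex:thmPSL})\\
\quad with two cells per tape square & & $2$ & Theorem (\ref{ex:thmPSL})
\end{tabular}
\end{exe}

After reviewing earlier work [Sec.~\ref{sec:rel}], we specify the task [Sec.~\ref{sec:fun}], give and verify the program [Sec.~\ref{sec:alg}], write down its weights [Sec.~\ref{sec:impl}], and collect the theorems [Sec.~\ref{sec:univ}]. No lemma or compiler from the original paper is assumed.

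\section{Related Work}\label{sec:rel}

\subsection{Universality of Other Transformer Architectures}

Many universality proofs store a computation in a growing sequence of generated tokens or vectors \citep{perez,merrill,liwang}, and \citet{qiu} also place the program in the prompt. \citet{sun} simulates counter machines with one layer of linear attention over exact rationals. Among looped networks, \citet{giannou} emulate a one-instruction computer, and \citet{musat} keeps the tape in the context, using three attention heads and an MLP that holds the table. These constructions rely on feed-forward sublayers, which a DAT lacks, so they do not give the theorem considered here. Several of them have width independent of the tape length, a property we do not claim.

\subsection{The Five-Production Construction}

The closest work, and the only earlier proof for PSL or DAT that we know, is that of \citet{smolensky}.

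\begin{exe}
\ex What is borrowed and what is added
\begin{xlist}
\ex The model and the prompt layout, with one cell per instruction and one per tape square, are theirs. Our \Exec\ is their lookup production $U_1$, without the head flag and with its outputs redirected.
\ex The Layer Lemma (\ref{ex:layer}) condenses the part of their two compilers that we need. Counting matches by a dot product, allowing keys with several ones, and overwriting by normalization are their ideas.
\ex Arrows that point to the head are a familiar device for embedding Turing machines in cellular automata; see, for example, \citet{kari}.
\ex Our contribution is \Exch: with such arrows, one symmetric copy operation moves the head in either direction, delivers the state, and restores the vacated cell.
\end{xlist}
\end{exe}

\section{Functional Level: Emulating a Turing Machine}\label{sec:fun}

A Turing machine has a table of $m\ge1$ instructions $q,a\Rightarrow q',b,\delta$, at most one for each pair $(q,a)$. In state $q$ and scanning $a$, the machine writes $b$, enters state $q'$, and moves one square in direction $\delta\in\{\Lt,\Rt\}$. It halts when no instruction applies. A \emph{configuration} consists of the state $q$, the head position $h$, and the tape symbols $a_i$.

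A network has cells $1,\dots,T$ and a finite vocabulary $V$. The original construction needs the following resources, and so does ours.

\begin{exe}
\ex\label{ex:res} Standing assumptions
\begin{xlist}
\ex $V$ contains the machine's states and symbols, together with reserved values (here $\Lt$, $\Rt$ and $\bot$) that are neither states nor symbols.
\ex The tape occupies an interval of cells, which holds the input padded with blanks, and the head never leaves this interval.
\end{xlist}
\end{exe}

Every halting run fits in a finite $T$. The proofs also apply to the idealization $T=\infty$, which provides a one-way infinite tape.

A \emph{repeat block} runs a list of productions, or layers, over and over. It stops after the first pass that ends with all cells as they were when that pass began. The block \emph{emulates} a run if the cells encode the run's $t$-th configuration after $t$ passes, and the block stops if and only if the machine halts, leaving the final configuration in place. As in the original construction, the output is read from the tape cells.

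\section{Algorithmic Level: Two Productions}\label{sec:alg}

Each cell $N$ holds a value $x[N]$ for each variable $x$. The position variable has $p[N]=N$, and the other variables of this section take values in $V$. A \emph{production} consists of a Condition on a pair of cells $n,N$ and an Action, which is a list of assignments $u[N]:=w[n]$ or $u[N]:=\text{constant}$ to distinct variables $u$. Every cell $N$ finds the least $n$ satisfying the Condition and performs the Action; if there is no such $n$, the cell is unchanged. All cells act in parallel, and all values are read before any is written.

\subsection{The Encoding}

Besides $p$, we use the three variables $s,\sigma,\tau$ of Box~1 and five read-only variables $\Sigma_0,S_0,\Sigma_1,S_1,\Delta$.

\begin{exe}
\ex\label{ex:enc} Encoding of a table and a configuration $(q,h,(a_i))$
\begin{xlist}
\ex Each of the first $m$ cells stores one instruction as $(\Sigma_0,S_0,\Sigma_1,S_1,\Delta)$, listing the old state, scanned symbol, new state, written symbol and direction. These cells have $s=\sigma=\tau=\bot$.
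\ex\label{ex:tape} Every later cell $i$ is a tape cell. Its five read-only variables are $\bot$, and
\[
s[i]=a_i,\qquad
(\sigma,\tau)[i]=
\begin{cases}
(\Rt,\Lt)& i<h,\\
(q,\ \text{anything})& i=h,\\
(\Lt,\Rt)& i>h.
\end{cases}
\]
\end{xlist}
\end{exe}

The prompt encodes the table and the initial configuration. Where the original prompt initializes a head flag and a copy of the start state in every tape cell, ours initializes $\sigma$ and $\tau$.

\subsection{The Program}

The program is one repeat block containing (\ref{ex:exec}) followed by (\ref{ex:exch}).

\begin{exe}
\ex\label{ex:exec} \emph{Production} \Exec. The head looks up its instruction.
\begin{xlist}
\ex Condition: $\sigma[N]=\Sigma_0[n]$ and $s[N]=S_0[n]$
\ex Action: $\sigma[N]:=\Delta[n]$, \ $\tau[N]:=\Sigma_1[n]$, \ $s[N]:=S_1[n]$
\end{xlist}
\ex\label{ex:exch} \emph{Production} \Exch. Neighbors with opposite arrows trade values.
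\begin{xlist}
\ex Condition: $|p[N]-p[n]|=1$ and $\{\sigma[N],\sigma[n]\}=\{\Lt,\Rt\}$
\ex Action: $\sigma[N]:=\tau[n]$, \ $\tau[N]:=\sigma[n]$
\end{xlist}
\end{exe}

The behavior seen in Box~1 holds in general.

\begin{exe}
\ex\label{ex:step} \emph{Step Lemma.} Assume (\ref{ex:res}), and let the cells encode a configuration. If an instruction applies, one pass yields an encoding of the next configuration. Otherwise the pass changes nothing.
\end{exe}

\begin{proof}
An instruction cell never changes. Since its $\sigma$ is $\bot$, it takes no part in \Exch, and in \Exec\ it can only match a tape cell and overwrite $\bot$ by $\bot$. No $\Sigma_0$ is an arrow, so the only tape cell that can act in \Exec\ is $h$. It matches exactly the cell storing the instruction for $(q,a_h)$, if there is one.

If there is none, the $\sigma$-row of the tape remains $\Rt\cdots\Rt\,q\,\Lt\cdots\Lt$. No opposite arrows are adjacent, so \Exch\ does nothing either.

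Otherwise let the instruction be $q,a_h\Rightarrow q',b,\delta$. Write $h'$ for the neighbor of $h$ in direction $\delta$, and $\bar\delta$ for the opposite direction. \Exec\ sets $s[h]=b$ and $(\sigma,\tau)[h]=(\delta,q')$. The $\sigma$-row is now $\Rt\cdots\Rt\,\Lt\cdots\Lt$, with its only change between $h$ and $h'$. Hence \Exch\ acts on these two cells alone, and it changes their pairs $(\sigma,\tau)$ as follows:
\[
h:\ (\delta,q')\longmapsto(\delta,\bar\delta),
\qquad\qquad
h':\ (\bar\delta,\delta)\longmapsto(q',\delta).
\]
Thus $h'$ holds the new state, and $h$ holds the arrows that (\ref{ex:enc}) requires when the head is at $h'$. Every other tape cell lies on the same side of $h'$ as of $h$, so its arrows are still correct.
\end{proof}

Each machine step moves the state to a different cell, so the block cannot stop before the machine does. By induction on the number of passes, the block emulates the run.

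\section{Implementational Level: One Layer per Production}\label{sec:impl}

We use the DAT layer defined by \citet[Sec.~7]{smolensky}. The input vector $\mathbf i[N]$ has one block of coordinates, called a \emph{register}, for each variable. Register $x$ holds the one-hot vector $\mathbf e_{x[N]}$; the value $\bot$ has its own coordinate like any other. For $T=\infty$, the $p$-register is the space of finitely supported sequences.

\begin{exe}
\ex A DAT layer
\begin{xlist}
\ex The vectors $\mathbf q[N],\mathbf k[N],\mathbf v[N]$ lie in the same space as $\mathbf i[N]$. They are affine functions of it, with the same weights at every cell.
\ex Cell $N$ attends to the least $n$ for which $\mathbf q[N]\cdot\mathbf k[n]/\|\mathbf q[N]\|^2=1$.
\ex Its output is $\mathrm{DATnorm}(\mathbf i[N]+2\mathbf v[n])$, or $\mathbf i[N]$ if there is no such $n$. DATnorm replaces each nonzero register by the one-hot vector at its largest coordinate.
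\end{xlist}
\end{exe}

Call a production \emph{basic} if its Condition is a conjunction of tests
\[
y[N]\in A_y(x_y[n]),\qquad y\in Y,
\]
where $Y$ is a nonempty set of variables, each $x_y$ is a variable, and $A_y$ maps each value of $x_y$ to a finite set of values of $y$. \Exec\ is basic, with $A_\sigma(a)=A_s(a)=\{a\}$. So is \Exch: take $A_p(j)=\{j-1,j+1\}\cap[1,T]$, and let $A_\sigma(\Lt)=\{\Rt\}$, $A_\sigma(\Rt)=\{\Lt\}$, and $A_\sigma(a)=\emptyset$ for all other $a$.

\begin{exe}
\ex\label{ex:layer} \emph{Layer Lemma.} Every basic production is computed exactly by one DAT layer with weights and biases in $\{0,1\}$.
\end{exe}

\begin{proof}
For each $y\in Y$, let register $y$ of $\mathbf q[N]$ be $\mathbf e_{y[N]}$, and let register $y$ of $\mathbf k[n]$ be the indicator vector of $A_y(x_y[n])$. For each assignment $u[N]:=w[n]$ or $u[N]:=c$, let register $u$ of $\mathbf v[n]$ be $\mathbf e_{w[n]}$ or $\mathbf e_c$. Set all other registers to zero. Each of these registers is a $0/1$ vector that depends on at most one variable, so it is either a bias or a $0/1$ matrix applied to a one-hot register of the input.

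Now $\mathbf q[N]\cdot\mathbf k[n]$ counts the tests passed, and $\|\mathbf q[N]\|^2=|Y|$. So $N$ attends to the least $n$ satisfying the Condition, if there is one. An assigned register with old value $a$ and new value $b$ becomes $\mathbf e_a+2\mathbf e_b$, which DATnorm sends to $\mathbf e_b$. The other registers are unchanged.
\end{proof}

\section{Universality of the Framework}\label{sec:univ}

\subsection{A Given Machine, with its Table in the Weights}\label{sec:TM}

Drop the instruction cells and the five read-only variables. Replace \Exec\ by $m$ productions in any order, one for each instruction $q,a\Rightarrow q',b,\delta$.

\begin{exe}
\ex\label{ex:fixed} \emph{Production} \Exec$(q,a)$
\begin{xlist}
\ex Condition: $\sigma[N]=q$ and $s[N]=a$
\ex Action: $\sigma[N]:=\delta$, \ $\tau[N]:=q'$, \ $s[N]:=b$
\end{xlist}
\end{exe}

These are basic, with constant maps $A_\sigma$ and $A_s$. In a pass, none of them acts until the applicable instruction, if any, is reached. That one does what \Exec\ would do. Afterwards no $\sigma$ is a state, so none of the rest acts. The Step Lemma therefore still holds, and the Layer Lemma gives the first theorem.

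\begin{exe}
\ex\label{ex:thmTM} \emph{Theorem: table in the weights.} For each $V$, each $T$ and each Turing machine with $m\ge1$ instructions, one repeat block of $m+1$ DAT layers emulates every run of that machine satisfying (\ref{ex:res}).
\end{exe}

\subsection{A Universal Machine, with the Table in the Prompt}

The productions (\ref{ex:exec}) and (\ref{ex:exch}) do not depend on the machine. Applying the Layer Lemma to them gives the second theorem.

\begin{exe}
\ex\label{ex:thmUTM} \emph{Theorem: table in the prompt.} For each $V$ and $T$, there is one repeat block of two DAT layers that, given the prompt (\ref{ex:enc}), emulates every run of every Turing machine satisfying (\ref{ex:res}).
\end{exe}

A layer with $\mathbf v=\mathbf 0$ changes nothing, so padding recovers the original statements with exactly $5m$ and five layers.

\subsection{The Literal PSL Grammar}

The grammar of PSL allows conjunctions of equalities, inequalities, tests for membership in a list of constants, and the position tests $p[n]=p[N]+1$ and $p[n]=p[N]-1$. Our arrow test is such a conjunction: $\sigma[n]$ and $\sigma[N]$ are both in the list $[\Lt,\Rt]$, and they are unequal. Only the two-sided test $|p[N]-p[n]|=1$ lies outside the grammar. Either of the following changes removes it.

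\paragraph{Split the test.} Add variables $\sigma',\tau'$, initially $\bot$, and replace \Exch\ by three productions:
\[
\begin{array}{l|l}
\text{Condition}&\text{Action}\\ \hline
p[n]=p[N] & \sigma'[N]:=\sigma[n],\ \ \tau'[N]:=\tau[n]\\
p[n]=p[N]-1,\ \ \sigma'[n]=\Rt,\ \ \sigma'[N]=\Lt & \sigma[N]:=\tau'[n],\ \ \tau[N]:=\sigma'[n]\\
p[n]=p[N]+1,\ \ \sigma'[n]=\Lt,\ \ \sigma'[N]=\Rt & \sigma[N]:=\tau'[n],\ \ \tau[N]:=\sigma'[n]
\end{array}
\]
The first saves the old values. In the Step Lemma, adjacent opposite arrows always have $\Rt$ on the left, so the other two perform exactly the two halves of \Exch. Once the machine halts, the saved values settle in one pass, and the block stops on the next.

\paragraph{List each square twice.} Give square $i$ two cells that agree on the variables of (\ref{ex:enc}). Add read-only index variables $u,w$, which are $\bot$ on instruction cells. Both cells of square $i$ have $u=i$; one has $w=i-1$ and the other has $w=i+1$. Replace the two-sided test by $w[n]=u[N]$. A cell of square $i$ passes this test against some cell of square $j$ exactly when $|i-j|=1$. The two cells of a square differ only in $p$ and $w$, which are never tested at $N$ and never copied. So both receive exactly the updates that the single cell received before.

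\medskip
Both changes also apply to the program of Sec.~\ref{sec:TM}, which proves the last theorem.

\begin{exe}
\ex\label{ex:thmPSL} \emph{Theorem: universality of PSL.} Under (\ref{ex:res}), one PSL repeat block of four productions emulates every Turing machine whose table is in the prompt, and a block of $m+3$ productions emulates a given machine with $m$ instructions. If the prompt provides two indexed cells per tape square as above, two and $m+1$ productions suffice.
\end{exe}

\section{Discussion}

\subsection{Where does the Saving Come From?}

Each of the four auxiliary productions of the original proof is accounted for in (\ref{ex:why}).

\begin{exe}
\ex\label{ex:why} Work done by the representation
\begin{xlist}
\ex \emph{Moving left and moving right.} Both moves produce the same local pattern, $\Rt\,\Lt$, so neither the program nor its proof branches on the direction.
\ex \emph{Erasing the old mark.} The destination already holds, in reverse order, the two arrows that the vacated cell needs. The copy that delivers the state also cleans up.
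\ex \emph{Broadcasting the state.} Only the head needs the state, and holding a state is what marks a cell as the head. This also ensures that at most one production of type (\ref{ex:fixed}) acts in a pass, so all $m$ of them can share one \Exch.
\end{xlist}
\end{exe}

\subsection{Scope of the Result}

Universality has the same meaning here as in the original paper. Every computable function can be evaluated on any argument in its domain, given enough cells. The two-layer network has width $8|V|+T$, because positions are one-hot, and for finite $T$ it has only finitely many states. A single network handles unbounded tapes only in the idealization $T=\infty$. We do not claim that two layers are the fewest possible, or that training would find these weights.

\end{document}
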